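# Top-$k$ eXtreme Contextual Bandits with Latent Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by ambiguous queries in search and recommendation, we study top-$k$ contextual bandits on a $p$-ary hierarchy of $A$ arms when the context does not reveal which branch the user wants. Sen et al. (2021) obtain regret logarithmic in $A$ when routing functions identify that branch. In our model each user has a hidden target arm, and the mean reward rises by an unknown amount between $\rho\eta$ and $\eta$ for every level that the chosen arm shares with the target. For $\rho=0$, regret is linear when arms sufficiently outnumber rounds. We show that any $\rho>0$ restores polylogarithmic dependence on $A$, without routing functions. For $\eta\asymp1/\log A$, independent rewards and $\mathrm{poly}(k,\log A,\log|\mathcal F|)\le T\lesssim A/k^2$, the minimax regret is

$$\tilde\Theta\Big((kT)^{\frac{\beta+1}{\beta+2}}(\log|\mathcal F|)^{\frac1{\beta+2}}\Big),\qquad \beta=\frac{\log p}{\log\lambda},\qquad \frac{(\lambda-1)^2}{\lambda}=\rho\,\frac{(p-1)^2}{p},\quad\lambda>1,$$

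where $\mathcal F$ is the regression class. Our algorithm makes $O(\log A\log T)$ calls to an offline least-squares oracle and computes its routing from estimated subtree means.

## 1 Introduction

In the top-$k$ contextual bandit problem a learner repeatedly sees a context, displays $k$ of $A$ arms and observes their rewards. In an online store the context is a query, the arms are products and the rewards are clicks. If the mean reward belongs to a known class $\mathcal F$, regret $O(\sqrt{kAT\log|\mathcal F|})$ over $T$ rounds is attainable (Qin and Zhang, 2026). This guarantee is trivial once $A\ge kT$, so very large catalogues need more structure.

Sen et al. (2021) place the arms at the leaves of a tree. Known routing functions map the context to a few paths, and rewards are nearly constant on each subtree hanging off those paths. This leaves $O(\log A)$ effective arms. They justify the model by the gradient condition $|\partial_a r(x,a)|\le\eta/\|x-a\|$, under which fine distinctions between arms matter only near the point $x$.

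The argument requires the learner to know that point. However, two people who type the same query can want different products. Each may have a reward function of exactly the assumed form, while their average varies inside every subtree. We therefore ask: **is the hierarchy still useful when the route belongs to the user and is never observed?**

The answer depends on a matching lower bound on the gradient. If rewards may stay flat until the arm is very close to the target, the target cannot be found. If every step towards the target raises the reward, a popular target raises the means of its ancestors. Other users can mask this rise, but masking it for $j$ levels takes about $\lambda^j$ times as many users. The growth rate $\lambda$ determines the regret.

Our **main contributions** are the following:

- In Section 3 we formulate the latent-route model. Both the distribution of targets and the users' reward profiles are unknown and may depend on the context.
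- In Section 4 we construct a routing score from subtree means. It bounds the probability that the target lies below a node. For $0<\rho<1$, only $O(\zeta^{-\beta})$ nodes per level score above $\zeta$, however large the tree is.
- In Sections 4.1 and 4.2 we combine this score with inverse gap weighting (IGW) and prove a regret bound polylogarithmic in $A$ (Theorem 1). We then show that its exponent is optimal for every $p$ and $\rho$ (Theorem 2). As $\rho$ decreases from $1$ to $0$, the exponent takes every value from $2/3$ to $1$.

## 2 Related Work

Three lines of work are relevant.

**General Contextual Bandits:** IGW is due to Abe and Long (1999). Foster and Rakhlin (2020) analyzed it with online regression, and Simchi-Levi and Xu (2022) with offline regression. Our induction over epochs adapts the latter argument, which Sen et al. (2021) extended to top-$k$ selection. The recent semi-bandit bounds of Qin and Zhang (2026) and Yin et al. (2026) grow polynomially with $A$. So does the sample complexity under sparse rewards (Erez et al., 2026). Our regression bound and change of measure are standard in form (Auer et al., 2002; Agarwal et al., 2012).

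**Exploration in Metric and Hierarchical Action Spaces:** Exponents of the form $(d+1)/(d+2)$ are familiar from Lipschitz bandits, where $d$ is a covering or zooming dimension (Kleinberg et al., 2008; Bubeck et al., 2011; Slivkins, 2014). Our rewards are Lipschitz in a tree metric. However, for $\eta=1/\log_pA$ that metric needs about $A^{1-\epsilon}$ balls of radius $\epsilon$, so its worst-case guarantees are polynomial in $A$. Smoothed regret (Krishnamurthy et al., 2020; Zhu and Mineiro, 2022) meets the same obstacle, because near-optimal arms can form a polynomially small fraction of the catalogue. Our exponent comes from the positivity of the target distribution. That adaptivity can exploit one-sided convex constraints is a known theme in information-based complexity (Novak, 1996).

**Learning in eXtreme Output Spaces:** The closest work is Sen et al. (2021). We reuse their effective arms and their device of playing a random leaf on behalf of a node. They suggest learning the routing functions as future work. In our setting the user's route need not be a function of the context at all. Probabilistic label trees (Jasinska et al., 2016) search by the probability that a subtree contains a relevant label, but they estimate it from observed labels. To our knowledge, the model and rates below have not been studied before.

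## 3 Top-$k$ Stochastic Contextual Bandits with Latent Routes

The arms are the leaves of a known complete $p$-ary tree of height $H\ge1$, so $A=p^H$. We identify a node with its set of leaves. Let $\mathrm{dep}(y,a)\in\{0,\dots,H\}$ be the depth of the lowest common ancestor of arms $y$ and $a$.

Consider a user with target $y$ whose mean reward is $\kappa(\mathrm{dep}(y,a))$, where

$$\rho\eta\le\kappa(h)-\kappa(h-1)\le\eta,\qquad h=1,\dots,H. \tag{1}$$

This function is constant on every subtree hanging off the path to $y$, as in Definition 1 of Sen et al. (2021) with beam width one. If each level halves the distance to $y$, the upper inequality is the discrete form of their gradient condition. The lower inequality is our additional assumption.

Now let $(y,\kappa)$ have an arbitrary distribution given the context. Averaging over it gives a function of the following form, in which $\mu$ is the law of $y$.

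**Definition 1.** Let $\rho\in[0,1]$ and $\eta>0$. A function $f:[A]\to[0,1]$ is *$(\rho,\eta)$-graded* if there are a constant $\alpha$, a probability measure $\mu$ on the arms and node weights $\theta$ such that

$$f(a)=\alpha+\eta\sum_{v\ni a,\ v\ne\mathrm{root}}\theta(v),\qquad \rho\,\mu(v)\le\theta(v)\le\mu(v).$$

A class $\mathcal F$ is $(\rho,\eta)$-graded if $f(x,\cdot)$ is so for every $f\in\mathcal F$ and every context $x$.

Conversely, a graded function with $0\le\alpha\le1-\eta H$ is an average of users satisfying (1). To see this, draw $y\sim\mu$ and use the increments $\eta\theta(v)/\mu(v)$ along its path. The definition also covers users who have up to $b$ targets and are rewarded for the closest one. Their average is $(\rho/b,b\eta)$-graded, with $\mu$ the law of a uniformly chosen target.

Contexts and reward vectors $(x_t,r_t)\in\mathcal X\times[0,1]^A$ are drawn i.i.d.

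**Assumption 1 (Realizability).** There is a known finite $(\rho,\eta)$-graded class $\mathcal F$, with $|\mathcal F|\ge2$, that contains $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$.

**Assumption 2 (Noise).** There is $\chi\in[1,k]$ such that, for all $x$, all sets $S$ of $k$ arms and all real $(u_a)$,

$$\mathbb E\Big[\exp\sum_{a\in S}u_a\big(r_t(a)-f^*(x,a)\big)\ \Big|\ x_t=x\Big]\le\exp\Big(\frac\chi8\sum_{a\in S}u_a^2\Big).$$

By Hoeffding's lemma, Assumption 2 always holds with $\chi=k$. It holds with $\chi=1$ if rewards are independent given the context. The learner knows $\rho$, $\eta$ and $\chi$.

**Feedback Model and Regret.** After seeing $x_t$, the learner displays a set $S_t$ of $k$ distinct arms and observes their rewards. Let $\tau_i(x)$ be the $i$-th largest value of $f^*(x,\cdot)$. The regret is

$$R(T)=\sum_{t=1}^T\mathbb E\Big[\sum_{i=1}^k\tau_i(x_t)-\sum_{a\in S_t}f^*(x_t,a)\Big].$$

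**Regression Oracle.** Given observed triples $(x,a,r)$, the oracle returns a minimizer of $\sum(f(x,a)-r)^2$ over $\mathcal F$.

We write $L=\log|\mathcal F|$, and $\bar f(x,v)$ for the mean of $f(x,\cdot)$ over the leaves of $v$. The letters $c,C,C_1$ denote positive constants that depend only on $p$ and $\rho$.

## 4 Latent Routes and the Arm Hierarchy

**Main idea.** Two arms below a node $v$ differ in mean reward by at most $\eta H\mu(v)$. A node of small mass can therefore serve as one effective arm. The mass is not observed, and for $\rho<1$ it is not determined even by the mean reward function. We will bound it using the means of $v$ and its ancestors, which can be estimated by playing random leaves.

**Motivating example.** Ranking nodes by their means does not suffice. Take $p=2$, $\theta=\mu$ and $H$ a large multiple of $4$. Spread mass $2/3$ uniformly below a node $w$ of depth $H/4$, and put mass $1/3$ on a leaf $y$ in the other half of the tree.

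Arms below $w$ have value between $\alpha+\eta H/6$ and $\alpha+\eta(H/6+1)$, while $y$ has value $\alpha+\eta H/3$. Yet the ancestor of $y$ at depth $H/2-1$ has mean less than $\alpha+\eta H/6$. It is outranked by $A^{1/4}/2$ nodes at that depth. What distinguishes it is that the means along its path are still rising.

**General setting.** Let $q=(p-1)^2/p$. For $\rho\in(0,1]$, let $\lambda\in(1,p]$ and $\beta\ge1$ solve

$$(\lambda-1)^2=\rho q\lambda,\qquad \lambda^\beta=p.$$

We also set $B=q/(\lambda-1)$ and $D=1+B$, and record that

$$q+B=\lambda B,\qquad 1-\rho B=1/\lambda. \tag{2}$$

The *routing score* of $f$ is a discounted sum of the rises along a path. Put $g_f(x,\mathrm{root})=1$ and, for a child $u$ of $v$,

$$g_f(x,u)=\frac{g_f(x,v)}{\lambda}+\frac{[\bar f(x,u)-\bar f(x,v)]_+}{\eta}. \tag{3}$$

For a threshold $\zeta\in(0,1]$ define

$$b(\zeta)=\frac4\zeta\sum_{j=0}^{J-1}\Big(\frac p\lambda\Big)^j,\qquad J=\Big\lceil\log_\lambda\frac{4\lambda}{(\lambda-1)\zeta}\Big\rceil .$$

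Since $p/\lambda=\lambda^{\beta-1}$, we have $b(\zeta)\le C\zeta^{-\beta}$ for $\rho<1$. For $\rho=1$ we have $b(\zeta)\le C\zeta^{-1}\log(2/\zeta)$.

**Lemma 1.** *Let $f(x,\cdot)$ be $(\rho,\eta)$-graded with $\rho>0$, and let $\mu$ be any measure that represents it.*

*(i) Every node satisfies $\mu(v)\le Dg_f(x,v)$. Hence any two arms in $v$ differ in value by at most $D\eta Hg_f(x,v)$.*

*(ii) At each depth, at most $b(\zeta)$ nodes have $g_f(x,v)>\zeta$.*

The proof is in Appendix A. The lemma leads to the following search, which uses one fitted model per level.

> **Algorithm 1: Beam search by routing score**
>
> **Arguments:** context $x$, threshold $\zeta$, models $f_0,\dots,f_H\in\mathcal F$.
>
> 1. Set $E_0(x)=\{\mathrm{root}\}$.
> 2. For $h=0,\dots,H-1$, let $E_{h+1}(x)$ consist of the children of those $v\in E_h(x)$ with $g_{f_h}(x,v)>\zeta$.
> 3. For each arm $a$, let $v\in E_h(x)$ be the deepest visited node containing $a$. Define $\hat y(x,a)=\bar f_h(x,v)$.

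The nodes in step 3 partition the arms, and $\hat y$ is stored as one value per node. The set $E_h(x)$ depends only on $f_0,\dots,f_{h-1}$ and has at most $p\,b(\zeta)$ members.

### 4.1 IGW for top-$k$ Bandits with Latent Routes

Algorithm 2 relearns the search in every epoch, one level at a time. It uses the previous epoch's estimate to price exploration. Every slot explores, and slot $i$ measures its gaps from the $i$-th best estimated value. The parameters are

$$Z=\max\{k,\ p\,b(\zeta)\},\qquad n_l=2^l,\qquad k_i=k-i+1,\qquad \epsilon_{l,i}=\sqrt{\frac{\chi H^3ZL}{k_i\,n_l}}.$$

> **Algorithm 2: Top-$k$ IGW with latent routes**
>
> Set $\hat y_0\equiv0$. For epochs $l=1,2,\dots$, run stages $h=0,\dots,H$ of $n_l$ rounds each. In each round of stage $h$:
>
> 1. Receive $x$. Compute $E_h(x)$ from $\hat f_{l,0},\dots,\hat f_{l,h-1}$.
> 2. Fill slots $1,\dots,k$ with the best arms $\hat a^1,\dots,\hat a^k$ under $\hat y_{l-1}(x,\cdot)$, in decreasing order.
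> 3. Let $\hat\Delta_i(a)=[\hat y_{l-1}(x,\hat a^i)-\hat y_{l-1}(x,a)]_+$, and let $\hat\Delta_i(u)$ be its mean over $a\in u$.
> 4. Independently, each slot $i$ picks $u\in E_h(x)$ with probability
> $$\pi_i(u)=\frac1Z\cdot\frac{\epsilon_{l,i}}{\epsilon_{l,i}+\hat\Delta_i(u)}$$
> and proposes a uniform leaf $a_i\in u$. With the remaining probability it makes no proposal.
> 5. While some proposal $a_i$ is not in any slot, replace the content of slot $i$ by $a_i$. Display the $k$ slots.
>
> After stage $h$, let $\hat f_{l,h}$ be the oracle's fit to the data from stages $0,\dots,h$ of this epoch. After stage $H$, define $\hat y_l$ by Algorithm 1 with these fits.

The probabilities in step 4 sum to at most one because $|E_h(x)|\le Z$. Step 5 changes each slot at most once and keeps the arms distinct. When it ends, every proposal is displayed and slot $i$ holds either $\hat a^i$ or $a_i$.

The algorithm makes $O(H\log T)$ oracle calls. Each round uses $O(H^2Z)$ evaluations of subtree means and further time polynomial in $k$, $H$ and $Z$. If the models provide subtree means directly, the time per round is therefore polylogarithmic in $A$, though $Z$ grows with $T$.

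### 4.2 Regret with Latent Routes

**Theorem 1.** *Under Assumptions 1 and 2 with $\rho\in(0,1]$, Algorithm 2 with any $\zeta\in(0,1]$ satisfies*

$$R(T)\le C\Big(k\eta H\zeta T+H^2\sqrt{\chi kZTL}\Big).$$

*In particular, for $\rho<1$ the choice $\zeta^{\beta+2}=\min\{1,\chi H^2L/(\eta^2kT)\}$ gives*

$$R(T)\le C\,k\eta HT\Big(\frac{\chi H^2L}{\eta^2kT}\Big)^{\frac1{\beta+2}}+C\,kH^2\sqrt{\chi TL}. \tag{4}$$

*For $\rho=1$, (4) holds with an extra factor $\sqrt{\log(2/\zeta)}$.*

The next theorem applies to all algorithms, regardless of computation.

**Theorem 2.** *Let $\rho\in[0,1]$, $\eta H\le1/2$ and $A\ge p^4k^2T$, and let $M\ge1$ be an integer. There are a context distribution and a $(\rho,\eta)$-graded class with $|\mathcal F|\le A^M$ such that every algorithm has, for some $f^*\in\mathcal F$ with independent Bernoulli rewards,*

$$R(T)\ge c\,k\eta T\,\log\Big(\frac A{k^2T}\Big)\min\Big\{1,\Big(\frac M{\eta^2kT}\Big)^{\frac1{\beta+2}}\Big\}.$$

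*For $\rho=0$ the bound holds with the minimum replaced by $1$.*

To compare the bounds, take $\chi=1$, $0<\rho<1$ and $L=M\log A$. The first term of (4) dominates once $\eta^2T\ge k^2H^2L$. The bounds then agree up to a factor $O(\log^2A)$. If also $A\ge(k^2T)^2$, they agree up to $O((\log A)^{3/(\beta+2)})$. For binary trees the rates are as follows.

| $\rho$ | $1$ | $1/3$ | $1/10$ | $1/55$ | $0$ |
|---|---|---|---|---|---|
| $\lambda$ | $2$ | $3/2$ | $5/4$ | $11/10$ | $1$ |
| Exponent of $T$ | $2/3$ | $0.730$ | $0.804$ | $0.892$ | $1$ |

Ideal routing functions would report the mass of each node. They remove the dependence of the exponent on $\rho$.

**Corollary 1.** *Suppose the learner is told, for every $x$, a measure $\mu_x$ representing $f^*(x,\cdot)$. Run Algorithm 2 with $\mu_x(v)$ in place of the score, with $b(\zeta)=1/\zeta$, and with $\zeta$ tuned for $\beta=1$. Then (4) holds with $\beta=1$ for every $\rho\in[0,1]$.*

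Theorem 1 and Corollary 1 are proved in Appendix B, using a regression bound from Appendix C. Theorem 2 is proved in Appendix D. The exponents match because the hard instances nearly attain equality in the two inequalities behind Lemma 1(i).

## 5 Discussion

An arm hierarchy gives regret polylogarithmic in $A$ even when routes are random and unobserved, provided every level contributes to the reward. The cost is a larger exponent of $T$, which we have determined exactly.

Some gaps remain. We have not found the optimal power of $\log A$, and for dependent rewards our bounds differ by a further factor of at most $k^{1/3}$ in the leading term. The algorithm needs to know $\rho$ and $\eta$, and we have not tested it empirically. Our results concern complete trees. It would be interesting to find the corresponding exponent for a two-sided gradient condition in $\mathbb R^d$.

## A Analysis of the Routing Score

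**Notation:** Fix $x$ and omit it. Let $s(v)$ be the mean over $a\in v$ of $\sum_{w:\,a\in w\subsetneq v}\theta(w)$. This sum lies in $[0,H\mu(v)]$, so two arms in $v$ differ in value by at most $\eta H\mu(v)$.

For a non-root node $u$ put $\Theta(u)=\theta(u)+s(u)$. The nodes $i$ levels below $u$ have total weight at most $\mu(u)$, and each contains a fraction $p^{-i}$ of its leaves. Therefore

$$0\le\Theta(u)\le\frac p{p-1}\,\mu(u). \tag{5}$$

The mean of $\Theta$ over the children of $v$ is $s(v)$. For a child $u$ of $v$, the rise in the subtree mean is

$$d(u):=\frac{\bar f(u)-\bar f(v)}\eta=\Theta(u)-s(v).$$

*Proof of Lemma 1.* (i) Let $u$ be a child of $v$. Since $\theta(u)\ge\rho\mu(u)$,

$$s(u)\le s(v)+d(u)-\rho\mu(u). \tag{6}$$

The values of $\Theta$ at the siblings of $u$ sum to $ps(v)-\Theta(u)=(p-1)s(v)-d(u)$. By (5), this sum is at most $\frac p{p-1}(\mu(v)-\mu(u))$. Rearranging gives

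$$\mu(u)\le\mu(v)-q\,s(v)+\frac{p-1}p\,d(u). \tag{7}$$

Define $V=\mu+Bs$. Applying (6) and then (7), and simplifying by (2),

$$\begin{aligned}
V(u)&\le\frac{\mu(u)}\lambda+Bs(v)+Bd(u)\\
&\le\frac{\mu(v)}\lambda+\Big(B-\frac q\lambda\Big)s(v)+\Big(B+\frac{p-1}{p\lambda}\Big)d(u)\\
&\le\frac{V(v)}\lambda+D\,[d(u)]_+ .
\end{aligned}$$

Also $s(\mathrm{root})\le1/(p-1)$, so $V(\mathrm{root})\le D$. Comparison with (3) gives $\mu\le V\le Dg_f$ at every node.

(ii) Let $v_0,\dots,v_h$ be a path from the root. By (5), $[d(u)]_+\le2\mu(u)$. Since $\mu(v_0)=1$, unrolling (3) gives

$$g_f(v_h)\le2\sum_{j=0}^h\lambda^{-j}\mu(v_{h-j}).$$

The terms with $j\ge J$ contribute at most $2\lambda^{1-J}/(\lambda-1)\le\zeta/2$. Thus $g_f(v_h)>\zeta$ implies

$$\sum_{j\le\min\{h,J-1\}}\lambda^{-j}\mu(v_{h-j})>\zeta/4 .$$

Sum the left side over all nodes $v_h$ of depth $h$. Each node of depth $h-j$ is counted $p^j$ times, so the total is at most $\sum_{j<J}(p/\lambda)^j$. The claim follows. ∎

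## B Top-$k$ Analysis

**Notation:** Let $\Delta_i(x,a)=[\tau_i(x)-f^*(x,a)]_+$. Fix an epoch $l$. For $u\in E_j(x)$, let $P(u)=\sum_i\pi_i(u)$, using the probabilities of stage $j$.

We have $P(u)\le k/Z\le1$. For $i'\ge i$ we have $\hat\Delta_{i'}\le\hat\Delta_i$ and $\epsilon_{l,i'}\ge\epsilon_{l,i}$, and so $\pi_{i'}\ge\pi_i$. Hence

$$P(u)\ge k_i\,\pi_i(u)\qquad\text{for every }i. \tag{8}$$

We measure regression error by

$$Q_j(x,f)=\sum_{u\in E_j(x)}P(u)\big(\bar f(x,u)-\bar f^*(x,u)\big)^2,\qquad \omega_l(x)=\sum_{h=0}^H\sum_{j=0}^h\min\Big\{1,\frac{Q_j(x,\hat f_{l,h})}{8\chi}\Big\}.$$

Lemma 4 in Appendix C shows that $\mathbb E\,\omega_l(x)\le4HL/n_l$, where the expectation is over the history and a fresh context. Consequently

$$\Gamma_{l,i}(x):=\frac{\chi H^2Z\,\omega_l(x)}{k_i\,\epsilon_{l,i}}\qquad\text{satisfies}\qquad\mathbb E\,\Gamma_{l,i}(x)\le4\epsilon_{l,i}. \tag{9}$$

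For a sufficiently large constant $C_1\ge1$, define $\xi_{0,i}\equiv1$ and

$$\xi_{l,i}(x)=\tfrac14\xi_{l-1,i}(x)+C_1\big(\eta H\zeta+\epsilon_{l,i}+\Gamma_{l,i}(x)\big). \tag{10}$$

**Induction hypothesis ($l$):** For all contexts $x$, arms $a$ and slots $i$,

$$|\hat y_l(x,a)-f^*(x,a)|\le\xi_{l,i}(x)+\tfrac14\Delta_i(x,a).$$

**Lemma 2.** *Under hypothesis $(l-1)$, the gaps used in epoch $l$ satisfy*

$$\hat\Delta_i(a)\le2\Delta_i(x,a)+2\xi_{l-1,i}(x),\qquad \Delta_i(x,a)\le2\hat\Delta_i(a)+3\xi_{l-1,i}(x).$$

*Proof.* Write $\xi=\xi_{l-1,i}(x)$. The $i$ best arms have $\Delta_i=0$, so their estimates are at least $\tau_i-\xi$. Every arm outside the best $i-1$ has value $\tau_i-\Delta_i$, so its estimate is at most $\tau_i+\xi$. The $i$-th largest estimate is therefore within $\xi$ of $\tau_i$. It follows that $|\hat\Delta_i-\Delta_i|\le2\xi+\Delta_i/4$, which implies both inequalities. ∎

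**Lemma 3.** *The induction hypothesis holds for every $l\ge0$.*

*Proof.* The case $l=0$ is immediate. Assume hypothesis $(l-1)$ and fix $x,a,i$. Abbreviate $\epsilon=\epsilon_{l,i}$, $\Gamma=\Gamma_{l,i}(x)$, $\xi=\xi_{l-1,i}(x)$ and $\Delta=\Delta_i(x,a)$, and omit $x$.

If $\omega_l\ge1$, then $\epsilon+\Gamma\ge2\sqrt{\epsilon\Gamma}\ge1$ because $Z\ge k$. The hypothesis then holds trivially. So assume $\omega_l<1$, in which case no term of $\omega_l$ is truncated.

Let $v_0,\dots,v_h$ be the path to the deepest visited node containing $a$. Put $f=\hat f_{l,h}$ and $e_j=|\bar f(v_j)-\bar f^*(v_j)|$. Each $v_j$ lies in $E_j$, so $P(v_j)e_j^2\le8\chi\omega_l$. By (8),

$$H^2e_j^2\le8\,\Gamma\,\big(\epsilon+\hat\Delta_i(v_j)\big). \tag{11}$$

We will find a number $W\ge|\hat y_l(a)-f^*(a)|$ such that

$$W\le D\eta H\zeta+C\sqrt{\Gamma\,(\epsilon+\xi+\Delta+W)}. \tag{12}$$

If $h=H$, take $W=e_H$. Then (12) follows from (11) and Lemma 2.

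If $h<H$, then $g_f(v_h)\le\zeta$. Put $z=D\eta Hg_{f^*}(v_h)$ and $W=e_h+z$. Lemma 1(i) gives $|\hat y_l(a)-f^*(a)|\le W$. Unrolling (3) for $f$ and $f^*$,

$$g_{f^*}(v_h)\le\zeta+\frac1\eta\sum_{j=1}^h\lambda^{j-h}(e_j+e_{j-1}),$$

and hence

$$W\le D\eta H\zeta+CH\sum_{j=0}^h\lambda^{j-h}e_j. \tag{13}$$

Next we bound the gaps of the ancestors. By (3), $g_{f^*}(v_j)\le\lambda^{h-j}g_{f^*}(v_h)$. By Lemma 1(i), every arm in $v_j$ therefore has true gap at most $\Delta+\lambda^{h-j}z$. Lemma 2 yields

$$\epsilon+\hat\Delta_i(v_j)\le2\lambda^{h-j}(\epsilon+\xi+\Delta+W).$$

Together with (11), this gives

$$H\lambda^{j-h}e_j\le4\lambda^{(j-h)/2}\sqrt{\Gamma(\epsilon+\xi+\Delta+W)}.$$

Summing the geometric series in (13) proves (12).

Finally, apply $C\sqrt{\Gamma X}\le\frac54C^2\Gamma+\frac15X$ to (12) and solve for $W$:

$$W\le\tfrac54D\eta H\zeta+\tfrac{25}{16}C^2\Gamma+\tfrac14(\epsilon+\xi+\Delta).$$

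The constants here do not depend on $C_1$. For $C_1$ large enough, the right side is at most $\xi_{l,i}+\Delta/4$. ∎

*Proof of Theorem 1.* In a round of epoch $l$, slot $i$ holds $\hat a^i$ or its proposal $a_i$. Its shortfall from $\tau_i(x)$ is at most

$$\Delta_i(x,\hat a^i)+\Delta_i(x,a_i)\,\mathbf 1\{\text{slot $i$ proposes}\}.$$

We have $\hat\Delta_i(\hat a^i)=0$ and $\sum_u\pi_i(u)\hat\Delta_i(u)\le\epsilon_{l,i}$. By Lemmas 2 and 3, the expected shortfall given $x$ and the history is at most $6\xi_{l-1,i}(x)+2\epsilon_{l,i}$.

Now use (9) and (10). Since $\epsilon_{l-1,i}=\sqrt2\,\epsilon_{l,i}$ and $\epsilon_{0,i}\ge\sqrt{\log2}$, induction on $l$ gives

$$\mathbb E\,\xi_{l,i}(x)\le C(\eta H\zeta+\epsilon_{l,i}).$$

A round $t$ in epoch $l$ has $t\le(H+1)2^{l+1}\le4Hn_l$. Also $\sum_ik_i^{-1/2}\le2\sqrt k$. The expected regret of round $t$ is therefore at most

$$C\Big(k\eta H\zeta+H^2\sqrt{\chi kZL/t}\Big).$$

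Summing over $t\le T$ proves the first bound.

If $\chi H^2L\le\eta^2kT$, then (4) follows by substituting $\zeta$ and $Z\le k+C\zeta^{-\beta}$. Otherwise it follows from the trivial bound $R(T)\le k\eta HT$. For $\rho=1$ use $Z\le k+C\zeta^{-1}\log(2/\zeta)$. ∎

*Proof of Corollary 1.* At most $1/\zeta$ nodes per level have mass above $\zeta$, so $|E_h(x)|\le Z$ still holds. In the case $h<H$ of Lemma 3, take $z=\eta H\mu_x(v_h)\le\eta H\zeta$ and $W=e_h+z$. Every arm in $v_h$ has gap at most $\Delta+z$. Then (11) for $j=h$ and Lemma 2 give (12) with $D=1$. The rest of the argument is unchanged. ∎

## C Regression Martingale Bound

We use one consequence of negative association (Dubhashi and Ranjan, 1998). Suppose balls are placed in bins independently, not necessarily with the same distribution, and let $N_a$ be the number in bin $a$. Then $\mathbb E\prod_a\phi_a(N_a)\le\prod_a\mathbb E\phi_a(N_a)$ for all nonnegative nonincreasing functions $\phi_a$.

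**Lemma 4.** *For every completed epoch $l$, $\ \mathbb E\,\omega_l(x)\le2(H+1)L/n_l\le4HL/n_l$.*

*Proof.* Fix $f\in\mathcal F$ and a round $t$ in stage $j$, and condition on the past. Let $w_a=(f(x_t,a)-f^*(x_t,a))^2\le1$ and

$$X_t(f)=\sum_{a\in S_t}\Big[(f(x_t,a)-r_t(a))^2-(f^*(x_t,a)-r_t(a))^2\Big].$$

Given $x_t$, the learner's randomization is independent of $r_t$. Assumption 2 with $u_a=2(f(x_t,a)-f^*(x_t,a))/\chi$ gives

$$\mathbb E\big[e^{-X_t(f)/\chi}\mid x_t,S_t\big]\le\exp\Big(-\frac1{2\chi}\sum_{a\in S_t}w_a\Big).$$

Every proposed arm is in $S_t$. A leaf $a$ of $u\in E_j(x_t)$ is proposed with probability

$$\nu_a\ge1-e^{-P(u)/|u|}\ge\frac{P(u)}{2|u|}.$$

Treat the slots as balls and the arms as bins, with one extra bin for making no proposal. Then

$$\mathbb E\big[e^{-X_t(f)/\chi}\mid x_t\big]\le\prod_a\Big(1-\nu_a\big(1-e^{-w_a/(2\chi)}\big)\Big)\le\exp\Big(-\sum_a\frac{\nu_aw_a}{4\chi}\Big)\le\exp\Big(-\frac{Q_j(x_t,f)}{8\chi}\Big).$$

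The last step is Jensen's inequality within each node.

Let $\psi_j(f)=\mathbb E_x\min\{1,Q_j(x,f)/(8\chi)\}$. This quantity is determined before stage $j$ begins. Since $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$, averaging over $x_t$ gives $\mathbb E\,e^{-X_t(f)/\chi}\le e^{-\psi_j(f)/2}$.

Iterate this over the rounds of stages $0,\dots,h$ and sum over $f$:

$$\mathbb E\sum_{f\in\mathcal F}\exp\Big(\frac{n_l}2\sum_{j\le h}\psi_j(f)-\frac1\chi\sum_tX_t(f)\Big)\le|\mathcal F|.$$

The least-squares fit has $\sum_tX_t(\hat f_{l,h})\le0$. Keeping only its term and applying Jensen's inequality gives $\mathbb E\sum_{j\le h}\psi_j(\hat f_{l,h})\le2L/n_l$. Summing over $h$ completes the proof. ∎

## D Lower Bound

We first show that a target can be masked for $j$ levels at a cost of order $\lambda^j$ in mass. For $\rho=0$ we set $\lambda=1$.

**Lemma 5.** *Let $\eta H\le1/2$ and $0\le j<H$. Put $\delta=\rho\eta\lambda^{-j}/4$ if $\rho>0$, and $\delta=\eta/4$ if $\rho=0$. There is a constant $\alpha_0$ such that, for every arm $y$, the function*

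$$f_y(a)=\alpha_0+\delta\,[\mathrm{dep}(y,a)-j]_+$$

*is $(\rho,\eta)$-graded with $\alpha=1/4$. Its values, including $\alpha_0$, lie in $[1/4,3/4]$.*

*Proof.* Let $v_0,\dots,v_H$ be the path to $y$. For $\rho=0$, put all the mass on $y$. Set $\theta(v_h)=1/4$ for $h>j$ and $\theta=0$ elsewhere.

For $\rho>0$ we first build an unnormalized measure. Start from $m_j=1$ and $t_j=0$. For $h=j,\dots,1$ set

$$t_{h-1}=t_h+\rho m_h,\qquad m_{h-1}=m_h+\frac{q\,t_{h-1}}{1-p^{-(H-h+1)}}.$$

Put mass $1$ on $y$. For $1\le h\le j$, give each sibling of $v_h$ the mass $(m_{h-1}-m_h)/(p-1)$, spread uniformly over its leaves. Then $\mu(v_h)=m_h$ for $h\le j$. Let $\theta=\rho\mu$ on the path and $\theta=\mu$ off it.

For $1\le h\le j$, the weights from a sibling of $v_h$ down to any of its leaves sum to

$$\frac{m_{h-1}-m_h}{p-1}\sum_{i=0}^{H-h}p^{-i}=t_{h-1}.$$

An arm with $\mathrm{dep}(y,a)=h\le j$ therefore has total weight $\rho(m_1+\dots+m_h)+t_h=t_0$. An arm with $\mathrm{dep}(y,a)=h>j$ has total weight $t_0+\rho(h-j)$.

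It remains to bound the total mass $m_0$. Let $V_h=m_h+Bt_h$. By (2),

$$\big(1-p^{-(H-h+1)}\big)V_{h-1}\le m_h+(q+B)(t_h+\rho m_h)=\lambda V_h.$$

Since $V_j=1$ and $\prod_{i\ge1}(1-2^{-i})>1/4$, we obtain $m_0\le V_0\le4\lambda^j$.

Divide $\mu$ and $\theta$ by $m_0$ and take $\alpha=1/4$. The resulting function has the required form with slope $\rho\eta/m_0\ge\delta$. The pair consisting of uniform $\mu$ and $\theta=\mu$ gives a constant function, so mixing with it reduces the slope to exactly $\delta$. None of these numbers depends on $y$, and all values lie in $[1/4,1/4+\eta H]$. ∎

*Proof of Theorem 2.* Let $j\ge0$ be the least integer with

$$(p\lambda^2)^j\ge64\eta^2kT/M. \tag{14}$$

The hypotheses give $H\ge4$, so $64\eta^2\le1$ and $j\le1+\log_p(kT)$. Hence

$$H':=H-\lceil\log_pk\rceil-j\ \ge\ \log_p\frac A{k^2T}-2\ \ge\ \frac12\log_p\frac A{k^2T}.$$

In particular $j<H$, and Lemma 5 applies.

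Let the context be uniform on $[M]$. For $\mathbf y\in[A]^M$, let $f_{\mathbf y}(x,a)=f_{y_x}(a)$, and let $\mathcal F$ consist of these functions. Rewards are independent Bernoulli variables. We draw $\mathbf y$ uniformly and bound the average regret.

Call an arm *far* in context $x$ if $\mathrm{dep}(y_x,a)\le j$. Far arms have value $\alpha_0$, while at least $k$ arms have value at least $\alpha_0+\delta H'$. So each far arm on display contributes at least $\delta H'$ to the regret.

Fix $x$ and all coordinates of $\mathbf y$ other than $y=y_x$. Let $\mathbb P_y$ be the law of the interaction. Let $\mathbb P_0$ be its law when every arm has mean $\alpha_0$ in context $x$. For any fixed arm $a$ and uniform $y$,

$$\mathbb E_y[\mathrm{dep}(y,a)-j]_+^2\le\sum_{i\ge1}i^2p^{-j-i}\le6p^{-j}.$$

For Bernoulli means in $[1/4,3/4]$, the divergence is at most $16/3$ times the squared difference. The expected number of rewards observed in context $x$ is $kT/M$. The chain rule, the bound $\delta\le\eta\lambda^{-j}/4$ and (14) give

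$$\mathbb E_y\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_y)\le32\,\delta^2p^{-j}\,\frac{kT}M\le\frac1{32}.$$

By Pinsker's and Jensen's inequalities, $\mathbb E_y\,\mathrm{TV}(\mathbb P_0,\mathbb P_y)\le1/8$.

Now fix a round $t$ and condition on $x_t=x$, an event independent of the earlier history. Under $\mathbb P_0$ the displayed set does not depend on $y$. Averaged over $y$, the expected fraction of far arms is then $1-p^{-j-1}\ge1/2$. Under $\mathbb P_y$ the same average is at least $1/2-1/8=3/8$.

Averaging over $x$ and the other coordinates, and summing over $t$, shows that some $\mathbf y$ has

$$R(T)\ge\tfrac38\,kT\delta H'.$$

For $\rho=0$ we have $\delta=\eta/4$, which gives the claim. For $\rho>0$ we have $p\lambda^2=\lambda^{\beta+2}$, and the minimality of $j$ implies

$$\lambda^{-j}\ge\frac1\lambda\min\Big\{1,\Big(\frac M{64\eta^2kT}\Big)^{\frac1{\beta+2}}\Big\}.$$

Substituting this into $\delta=\rho\eta\lambda^{-j}/4$ completes the proof. ∎
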